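\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\PUT}{\mathrm{PUT}}
\newcommand{\med}{\operatorname{med}}

\begin{document}

\title{The Exact Reliability Function of Adaptive LDP\\ and of Symmetric Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under local differential privacy (LDP), the optimal privacy--utility trade-off (PUT) for a single report is governed by a polytope of extremal channels.
Much less is known when many reports are collected and each channel may depend on the earlier ones.
In this work, we determine the exponent of the smallest error probability with which $n$ adaptively chosen $\epsilon$-LDP reports identify one of $m=e^{nR}$ values, for every $\epsilon$ and every rate $R$.
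The exponent follows a sphere-packing curve at high rates and one of its tangent lines at low rates.
For every fixed $m\ge3$ it equals $\log\frac{\xi^2}{2\xi-1}$, where $\xi>1$ solves $\xi^2+\xi=1+e^\epsilon$.
We also solve the problem when the reports are restricted to randomized response, in which case it is block coding with noiseless feedback.
This determines, at all rates, the reliability function of the binary symmetric channel with feedback, a problem that goes back to Berlekamp's thesis of 1964.
The same holds for $q$-ary symmetric channels and for all finite binary-input symmetric channels with positive transition probabilities.
In each case the straight-line bound is tight.
The optimal schemes are derived from one concave functional of the likelihood vector.
\end{abstract}

\section{Introduction}
Local differential privacy (LDP) protects a data provider by requiring that every report be randomized before it leaves the provider \cite{KLNRS,DJW}.
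Randomization makes inference less accurate, and one would like to know the best privacy--utility trade-off (PUT) exactly, together with channels that attain it.

For a single report, Nam, Park, and Lee \cite{NPL} gave a general method.
They reduce the optimization to a polytope of extremal channels and then use the symmetry of the task.
One of their applications is $m$-ary hypothesis testing between (smoothed) point masses, and they leave the setting with $n$ data providers as a future direction.

We study the $n$-report version of that testing problem for point masses, with channels chosen adaptively.
The problem has three readings.
An analyst may wish to learn a value shared by $n$ data providers.
An adversary may wish to recover one person's value from $n$ private queries.
Finally, if each report is a randomized response to a question about the value, then the value is a message, the questions are an encoder, and the problem is block coding over a symmetric channel with noiseless feedback.
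We find the exact error exponent at every rate, both for arbitrary LDP channels and for randomized response.

\subsection{Related Work}
Extremal mechanisms were introduced in \cite{KOV}, and their maximality in the Blackwell order is studied in \cite{CN,NPL}.
With two possible inputs, binary randomized response dominates every LDP channel, also under adaptive composition \cite{KOV,KOVcomp}.
With three or more inputs no channel dominates all others.
The subset selection (SS) mechanism \cite{YB} is optimal for certain symmetric testing problems when every provider uses the same channel \cite{NamQ}.
The structure of optimal non-adaptive channels for testing is studied further in \cite{GNCI,Mary}.

For the binary symmetric channel (BSC) with feedback, Dobrushin \cite{Dob} showed that the sphere-packing bound remains valid.
Berlekamp \cite{Ber} determined the exponent at rate zero, which is strictly below that bound (see also \cite{Bur22}).
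The list-decoding argument of Shannon, Gallager, and Berlekamp \cite{SGB} joins these two converses by a straight line.
Zigangirov \cite{Zig70} gave a scheme that is optimal at rate zero and above a certain positive rate.
D'yachkov \cite{Dya} extended it to other channels, including $q$-ary symmetric ones, and the analysis at low rates was refined in \cite{Bur88,NZ}.
To our knowledge, a gap between the upper and lower bounds has remained on an interval of positive rates.
For adversarial rather than random errors, the analogous tangent line is known to be attainable \cite{Ber,Zig76}.

Our functional is of the follow-the-regularized-leader type used in online learning.
Entropy on a capped simplex appears in \cite{WK}, and sums of two regularizers appear in \cite{BCL}.

\subsection{Our Contributions}
1) Theorem~\ref{thm:main} determines the logarithm of the optimal error probability up to $O(n^{2/3})$, uniformly in the number $m\ge3$ of hypotheses.
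For arbitrary $\epsilon$-LDP channels, both the sphere-packing function and the exponent for fixed $m$ are explicit.
The latter is strictly larger than what binary randomized response achieves, and strictly smaller than the exponent for two hypotheses (Corollary~\ref{cor:fixed}).

2) The same theorem gives the reliability function with feedback of the BSC, of $q$-ary symmetric channels, and of finite binary-input symmetric channels with positive entries (Corollary~\ref{cor:feedback}).
For these channels the converse follows the classical route of \cite{Dob,Ber,SGB}, and we include it for completeness.
The new part is a scheme that meets it.

3) The scheme rests on a functional that obeys two one-step bounds at once (Lemma~\ref{lem:two}).
One is a power-mean bound, which yields the sphere-packing exponent when many hypotheses compete.
The other is a geometric-mean bound, which yields the zero-rate exponent when only a few compete.

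\subsection{Organization of the Paper}
Section~\ref{sec:pre} describes the channels and the testing problem.
Section~\ref{sec:main} states the main theorem and proves achievability and the converse.
Section~\ref{sec:app} specializes it to private testing and to coding with feedback, and Section~\ref{sec:conc} lists open questions.
Two auxiliary proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
Logarithms are natural, $H$ is entropy, $D(\cdot\|\cdot)$ is relative entropy, and $\|\cdot\|$ is the Euclidean norm.
We write $[m]=\{1,\dots,m\}$.
For vectors $L,v\in\mathbb{R}^m$, $L\odot v$ is the entrywise product, $L_{(1)}\ge\dots\ge L_{(m)}$ are the sorted entries of $L$, and $L(S)=\sum_{j\in S}L_j$.
A channel is a column-stochastic matrix $Q$ with finitely many rows $Q_{y,*}$, none of them zero.
A post-processing of $Q$ is a channel $TQ$ with $T$ column-stochastic.
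Throughout, $\epsilon>0$ is fixed, $\rho\ge0$ is a parameter, and
\begin{equation}
\lambda:=e^\epsilon,\qquad t:=\lambda-1,\qquad \beta:=\frac1{1+\rho}.
\end{equation}

\subsection{Extremal LDP Channels}
A channel $Q$ is $\epsilon$-LDP if $Q_{y,j}\le\lambda Q_{y,j'}$ for all $y,j,j'$.
All of its entries are then positive.
For $S\subseteq[m]$, let $v_S\in\mathbb{R}^m$ be equal to $\lambda$ on $S$ and to $1$ elsewhere.

\begin{definition}[Subset channel]
Let $\pi$ be a distribution on a finite set $\mathcal{Y}$, and let $S_y\subseteq[m]$ for $y\in\mathcal{Y}$.
Suppose that $\pi\{y:j\in S_y\}$ has the same value $k$ for every $j\in[m]$.
The $\epsilon$-LDP channel
\begin{equation}\label{eq:subset}
Q_{y,*}=\frac{\pi_y\,v_{S_y}}{1+tk}
\end{equation}
is called a subset channel with marginal $k$.
\end{definition}

For example, $q$-ary \emph{randomized response} (RR) outputs its input with probability $\lambda/(\lambda+q-1)$ and each other symbol with probability $1/(\lambda+q-1)$.
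Applied to a function $f:[m]\to[q]$, it is the subset channel with $\pi$ uniform, $S_y=f^{-1}(y)$, and $k=1/q$.
The next lemma restates the known description of extremal channels.

\begin{lemma}[cf.~\cite{KOV,CN,NPL}]\label{lem:ext}
Every row of an $\epsilon$-LDP channel is a nonnegative combination of the vectors $v_S$, and the channel is a post-processing of a subset channel.
If it has two inputs, it is a post-processing of binary RR.
\end{lemma}

\begin{IEEEproof}
A row with smallest entry $c$ lies in the cube $[c,\lambda c]^m$, whose vertices are the vectors $cv_S$.
Thus $Q_{y,*}=\sum_S c_{y,S}v_S$ with $c_{y,S}\ge0$, and $Q$ is a post-processing of the channel with rows $c_{y,S}v_S$.
As all column sums equal $1$, the sum $\sum_{y}\sum_{S\ni j}c_{y,S}$ does not depend on $j$.
Normalizing $(c_{y,S})$ to a distribution gives \eqref{eq:subset}.
With two inputs, every row is a nonnegative combination of $(\lambda,1)$ and $(1,\lambda)$, and the column sums force both total coefficients to be $1/(\lambda+1)$.
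\end{IEEEproof}

\subsection{Adaptive Privacy-Preserving Hypothesis Testing}
A channel $W$ with two columns $W_0,W_1$ is \emph{symmetric} if some involution of its outputs exchanges the columns.
We consider three classes of \emph{admissible} channels on $[m]$.
\begin{itemize}
\item \textbf{Class A}: all $\epsilon$-LDP channels.
\item \textbf{Class B}: an arbitrary function $f:[m]\to\{0,1\}$ followed by a fixed symmetric $\epsilon$-LDP channel $W$ with $W_0\neq W_1$.
\item \textbf{Class C}: an arbitrary function $f:[m]\to[q]$ followed by $q$-ary RR, for a fixed $q\ge3$.
\end{itemize}
The letter $C$ in formulas denotes a constant that depends only on the class, that is, on $\epsilon$ and on $W$ or $q$.
Its value may change from line to line.

The unknown value $\theta$ is uniform on $[m]$.
A \emph{protocol} of length $n$ assigns an admissible channel to each history $h=(y_1,\dots,y_i)$ with $i<n$, and the next report is the output of that channel on input $\theta$.
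This is the sequentially interactive model of \cite{DJW}, applied to the testing problem of \cite[Sec.~IV-A]{NPL} with smoothing parameter $\gamma=1$.
Let $L_j(h)$ be the probability of $h$ given $\theta=j$.
Then $L=(1,\dots,1)$ at the empty history, and $L(hy)=L(h)\odot Q_{y,*}$.
Maximum likelihood decoding is optimal, so the smallest error probability is
\begin{equation}\label{eq:PUT}
\PUT(n,m):=\inf_{\text{protocols}}\ \frac1m\sum_{|h|=n}\ \sum_{r\ge2}L_{(r)}(h).
\end{equation}
Public randomness cannot lower \eqref{eq:PUT}, since it can be fixed to its best value.
By Lemma~\ref{lem:ext}, the infimum in Class A may therefore be restricted to protocols that use only subset channels.

\section{Main Results}\label{sec:main}

\subsection{The Reliability Function}
We attach to each class a symmetric binary-input channel $W$.
It is binary RR in Class A, the given channel in Class B, and two columns of $q$-ary RR in Class C.
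In each class, sending a binary function of $\theta$ through $W$ is admissible, and any two columns of an admissible channel form a post-processing of $W$.
Let
\begin{equation}
\mu(a):=\sum_z W_0(z)^aW_1(z)^{1-a},\qquad a\in[0,1].
\end{equation}
This function is strictly convex and symmetric about $1/2$, and $\mu(0)=1$.
Define also
\begin{equation}
g_\rho(k):=\bigl(1+k(\lambda^\beta-1)\bigr)^{1+\rho},\qquad
E_0(\rho,k):=\log\frac{1+tk}{g_\rho(k)},\qquad
\xi:=\frac{\sqrt{4\lambda+5}-1}{2}.
\end{equation}

\begin{definition}\label{def:E}
The weight $u$ and the function $E_0$ of each class are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
Class & $u$ & $E_0(\rho)$\\ \hline
A & $(\log\xi)/\epsilon$ & $\max_{k\in[0,1]}E_0(\rho,k)$\\
B & $1/3$ & $-\log\sum_z\bigl(\tfrac12W_0(z)^\beta+\tfrac12W_1(z)^\beta\bigr)^{1+\rho}$\\
C & $1/2$ & $E_0(\rho,1/q)$
\end{tabular}
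\end{center}
The zero-rate exponent is $E_*:=-\log\mu(u)$.
\end{definition}

In Class A we have $\lambda^u=\xi>1$ and $\lambda=\xi^2+\xi-1$.
Hence $\lambda-\xi^2=\xi-1>0$ and $\xi^3-\lambda=(\xi-1)^2(\xi+1)>0$, so that $1/3<u<1/2$.
Substituting for $\lambda$ also gives
\begin{equation}\label{eq:cross}
\mu(u)=\frac{\xi+\lambda/\xi}{\lambda+1}=\frac{2\xi+\lambda/\xi^2}{\lambda+2}=\frac{2\xi-1}{\xi^2}.
\end{equation}
The middle equality explains the choice of $u$: for three hypotheses weighted by $(u,u,1-2u)$, binary and ternary RR are equally good.

\begin{lemma}\label{lem:E0}
In each class, $E_0$ is concave and differentiable on $[0,\infty)$, with $E_0(0)=0$.
There is a unique $\rho_*>0$ with $E_0(\rho_*)=E_*$, and $R_*:=E_0'(\rho_*)$ is positive.
In Class A, the maximum over $k$ is attained in $(0,1/2]$, and with $\sigma(z):=\log\frac{\sinh z}{z}$ and $\sigma(0):=0$,
\begin{equation}\label{eq:closed}
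E_0(\rho)=(1+\rho)\,\sigma\Bigl(\frac\epsilon2\Bigr)-\sigma\Bigl(\frac{\epsilon}{2(1+\rho)}\Bigr)-\rho\,\sigma\Bigl(\frac{\rho\epsilon}{2(1+\rho)}\Bigr).
\end{equation}
\end{lemma}

The proof is a computation and is given in the Appendix.
With the sphere-packing exponent $E_{\mathrm{sp}}(R):=\sup_{\rho\ge0}\{E_0(\rho)-\rho R\}$, concavity gives
\begin{equation}\label{eq:E}
E(R):=\max_{0\le\rho\le\rho_*}\{E_0(\rho)-\rho R\}=
\begin{cases}
E_*-\rho_*R & \text{if } 0\le R\le R_*,\\
E_{\mathrm{sp}}(R) & \text{if } R\ge R_*.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
In each of the Classes A, B, and C, for all $n\ge1$ and $m\ge3$, and with $R=\frac1n\log m$,
\begin{equation}\label{eq:main}
\exp\bigl(-nE(R)-C\sqrt n\bigr)\le\PUT(n,m)\le\exp\bigl(-nE(R)+Cn^{2/3}\bigr).
\end{equation}
\end{theorem}

The upper bound is proved in Section~\ref{sec:ach} and the lower bound in Section~\ref{sec:conv}.
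The idea of the scheme is as follows.
Gallager's functional $(\sum_jL_j^\beta)^{1+\rho}$ \cite{Gal} contracts by the factor $e^{-E_0(\rho)}$ in one step, provided that the weights $L_j^\beta$ can be split in the right proportions.
This fails when a few hypotheses carry most of the weight.
A geometric mean would then contract faster, but it cannot control exponentially many hypotheses.
We write Gallager's functional as a maximum over weight vectors, cap the weights at $1/2$, and add a quadratic penalty.
The penalty costs only $o(n)$ in the exponent.
It nearly freezes the large weights, and on these the functional behaves as a geometric mean.

\subsection{Achievability from a Concave Functional}\label{sec:ach}
Fix $\rho\in(0,\rho_*]$, $K>0$, and $\eta\in(0,1]$, and put $\delta:=\epsilon^2/(4K\eta)$.

\begin{definition}
Let $\Delta$ be the set of probability vectors $p$ on $[m]$ with $\max_jp_j\le1/2$.
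For a positive vector $L$, define
\begin{equation}
F_L(p):=\sum_jp_j\log L_j+(1+\rho)H(p)-K\|p\|^2,\qquad
\Phi(L):=\exp\Bigl(\max_{p\in\Delta}F_L(p)\Bigr).
\end{equation}
\end{definition}

Fix $L$, and let $s\in\Delta$ maximize $F_L$.
Call $j$ \emph{heavy} if $s_j>\eta$ and \emph{light} otherwise.
The set $\mathcal{H}$ of heavy hypotheses has at most $1/\eta$ elements.
For a positive vector $v$, let $\Gamma(v):=\Phi(L\odot v)/\Phi(L)$.
Note that $\Gamma(cv)=c\,\Gamma(v)$ for $c>0$.

\begin{lemma}\label{lem:two}
Every positive vector $v$ satisfies
\begin{equation}\label{eq:power}
\Gamma(v)\le\Bigl(\sum_js_jv_j^\beta\Bigr)^{1+\rho}.
\end{equation}
In particular, $\Gamma(v_S)\le g_\rho(s(S))$.
If $v$ is constant on the light hypotheses and $\max_jv_j\le\lambda\min_jv_j$, then also
\begin{equation}\label{eq:geo}
\Gamma(v)\le e^{\delta}\prod_jv_j^{s_j}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
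All entries of $s$ are positive.
Otherwise a step of size $\alpha$ toward the uniform vector would raise the entropy by order $\alpha\log(1/\alpha)$ and change the other terms by $O(\alpha)$.
Thus $F_L$ is differentiable at $s$, and for $p\in\Delta$,
\begin{equation}
F_L(p)=F_L(s)+\langle\nabla F_L(s),p-s\rangle-(1+\rho)D(p\|s)-K\|p-s\|^2.
\end{equation}
The inner product is nonpositive by optimality of $s$.
Since $F_{L\odot v}(p)=F_L(p)+\langle p,\log v\rangle$, we get
\begin{equation}\label{eq:breg}
\log\Gamma(v)\le\max_{p\in\Delta}\bigl\{\langle p,\log v\rangle-(1+\rho)D(p\|s)-K\|p-s\|^2\bigr\}.
\end{equation}
For \eqref{eq:power}, discard the last term and use the Gibbs inequality $\langle p,\beta\log v\rangle-D(p\|s)\le\log\sum_js_jv_j^\beta$.

For \eqref{eq:geo}, let $c$ be the value of $v$ on the light hypotheses, or any entry of $v$ if there are none.
The vector $\log(v/c)$ is supported on $\mathcal{H}$ and has entries in $[-\epsilon,\epsilon]$.
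Hence
\begin{equation}
\langle p-s,\log v\rangle=\langle p-s,\log(v/c)\rangle\le K\|p-s\|^2+\frac{\|\log(v/c)\|^2}{4K}\le K\|p-s\|^2+\delta.
\end{equation}
Substitute this into \eqref{eq:breg} and discard the relative entropy.
\end{IEEEproof}

The next proposition shows that, whatever $s$ is, some admissible channel makes the functional contract at the desired rate.

\begin{proposition}\label{prop:step}
Let $\vartheta:=e^{-E_0(\rho)}$.
For every positive $L$ there is an admissible channel $Q$ with
\begin{equation}\label{eq:step}
\sum_y\Gamma(Q_{y,*})\le\vartheta\,e^{\delta+C\eta}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Since $\rho\le\rho_*$, we have $\mu(1/2)\le\mu(u)\le\vartheta$.
Write $g=g_\rho$, let $a:=s(\mathcal{H})$ be the heavy mass, and let $w:=1-a$ be the light mass.

\emph{Case 1: $w\le1/2$, in any class.}
Form one block from each heavy hypothesis and one block from all the light ones.
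Each block has mass at most $1/2$.
While there are four or more blocks, merge the two of smallest mass, which preserves this property.
Allowing an empty block, we end with three blocks of masses $b_1\ge b_2\ge b_3$, where $1/3\le b_1\le1/2$.
The channels below depend on $\theta$ only through its block, so \eqref{eq:geo} applies to all their rows.

If $b_1\ge u$, send the indicator of the first block through $W$.
Then $\sum_y\Gamma(Q_{y,*})\le e^\delta\mu(b_1)\le e^\delta\mu(u)$.
This always applies in Class B.

If $b_1<u$, send the index of the block through $q$-ary RR, where we take $q=3$ in Class A.
The vector $(b_1,b_2,b_3)$ lies in the triangle whose vertices are the permutations of $(u,u,1-2u)$.
By convexity,
\begin{equation}
\sum_y\Gamma(Q_{y,*})\le e^\delta\,\frac{\lambda^{b_1}+\lambda^{b_2}+\lambda^{b_3}+q-3}{\lambda+q-1}
\le e^\delta\,\frac{2\lambda^u+\lambda^{1-2u}+q-3}{\lambda+q-1}=e^\delta\mu(u).
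\end{equation}
The last equality is \eqref{eq:cross} in Class A, and it is the formula for $\mu(1/2)$ in Class C.

\emph{Case 2: $w>1/2$, in Class A.}
Let $\kappa\in(0,1/2]$ maximize $E_0(\rho,\cdot)$, so that $g(\kappa)=\vartheta(1+t\kappa)$.
Suppose that a random set $S$ has a fixed intersection with $\mathcal{H}$, contains the light hypotheses independently, and satisfies $\mathbb{E}\,s(S)=\kappa$.
Then $\operatorname{Var}s(S)\le\eta/4$.
On $[0,1]$ we have $g\ge1$, and $g''$ is bounded uniformly in $\rho\le\rho_*$.
Taylor's formula and \eqref{eq:power} therefore give
\begin{equation}\label{eq:light}
\mathbb{E}\,\Gamma(v_S)\le\mathbb{E}\,g(s(S))\le e^{C\eta}\,\vartheta(1+t\kappa).
\end{equation}

Assume first that $a\le\kappa$.
With probability $\kappa$, let $S$ contain all of $\mathcal{H}$, and each light hypothesis independently with probability $(\kappa-a)/w$.
Otherwise, let $S$ avoid $\mathcal{H}$ and contain each light hypothesis independently with probability $\kappa/w$.
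Every hypothesis belongs to $S$ with probability $\kappa$, so $S$ defines a subset channel with marginal $\kappa$.
In both branches $\mathbb{E}\,s(S)=\kappa$, and \eqref{eq:light} gives \eqref{eq:step}.

Assume next that $\kappa<a<1/2$, and put $k:=\kappa/(w+\kappa)$.
With probability $k$, let $S=\mathcal{H}$.
Otherwise, let $S$ avoid $\mathcal{H}$ and contain each light hypothesis independently with probability $\kappa/w$.
Since $(1-k)\kappa=kw$, this defines a subset channel with marginal $k$.
The convex function $z\mapsto\lambda^z-\vartheta(1+tz)$ is nonpositive at $z=\kappa$, because $\lambda^\kappa\le g(\kappa)$.
It is nonpositive at $z=1/2$, because $\sqrt\lambda=\mu(1/2)(1+t/2)$.
Hence it is nonpositive at $z=a$, and \eqref{eq:geo} gives $\Gamma(v_{\mathcal{H}})\le e^\delta\lambda^a\le e^\delta\vartheta(1+ta)$.
Together with \eqref{eq:light}, this yields
\begin{equation}
\sum_y\Gamma(Q_{y,*})\le\vartheta\,e^{\delta+C\eta}\,\frac{k(1+ta)+(1-k)(1+t\kappa)}{1+tk}=\vartheta\,e^{\delta+C\eta}.
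\end{equation}

\emph{Case 3: $w>1/2$, in Class B.}
Add light hypotheses to $\mathcal{H}$ one at a time until the mass reaches $1/2$, and send the indicator of the resulting set through $W$.
Each input of $W$ receives mass at most $1/2+\eta$.
By \eqref{eq:power}, $\sum_y\Gamma(Q_{y,*})\le(1+2\eta)^{1+\rho}\vartheta$.

\emph{Case 4: $w>1/2$, in Class C.}
Here $\vartheta=qg(1/q)/(\lambda+q-1)$.
We partition $[m]$ into $q$ cells and apply RR to the index of the cell.
Note that $g(z+\eta)\le e^{C\eta}g(z)$ for $z\ge0$.
If $a\le1/q$, put $\mathcal{H}$ in the first cell, and add each light hypothesis to a cell of currently smallest mass.
Every cell ends with mass at most $1/q+\eta$, and \eqref{eq:power} gives \eqref{eq:step}.

If $a>1/q$, let the first cell be $\mathcal{H}$, and distribute the light hypotheses among the other cells by the same rule.
Each of these ends with mass at most $w/(q-1)+\eta$, where $w/(q-1)\le1/q$.
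Let $J:=q(g(1/q)-1)$.
The inequality $\mu(1/2)\le\vartheta$ reads $2(\sqrt\lambda-1)\le J$.
By convexity, $\lambda^a\le1+aJ$, and $g(z)\le1+zJ$ for $z\in[0,1/q]$.
Using \eqref{eq:geo} for the first row and \eqref{eq:power} for the others,
\begin{equation}
\sum_y\Gamma(Q_{y,*})\le e^{\delta+C\eta}\,\frac{\lambda^a+(q-1)\,g\bigl(\frac{w}{q-1}\bigr)}{\lambda+q-1}
\le e^{\delta+C\eta}\,\frac{q+J}{\lambda+q-1}=\vartheta\,e^{\delta+C\eta}.
\end{equation}
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:main}]
At each history $h$, use the channel that Proposition~\ref{prop:step} provides for $L(h)$.
At the empty history $\Phi\le m^{1+\rho}$, so
\begin{equation}
\sum_{|h|=n}\Phi(L(h))\le m^{1+\rho}\,\vartheta^n e^{n(\delta+C\eta)}.
\end{equation}
For $r\ge2$, the uniform distribution on the $r$ most likely hypotheses belongs to $\Delta$.
Hence $\Phi(L)\ge e^{-K}r^{1+\rho}L_{(r)}$, and summing over $r$ gives $\sum_{r\ge2}L_{(r)}\le e^K\Phi(L)/\rho$.
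Take $\eta=n^{-1/3}$ and $K=n^{2/3}$.
Then \eqref{eq:PUT} gives
\begin{equation}\label{eq:ach}
\PUT(n,m)\le\rho^{-1}\exp\bigl(-n(E_0(\rho)-\rho R)+Cn^{2/3}\bigr).
\end{equation}
Let $\rho$ attain the maximum in \eqref{eq:E}.
If $\rho\ge1/n$, the claim follows from \eqref{eq:ach}.
Otherwise $nE(R)\le n\rho E_0'(0)\le C$, and it follows from $\PUT(n,m)\le1$.
\end{IEEEproof}

\subsection{Converse from the Geometry of LDP Channels}\label{sec:conv}
We first bound the error for three hypotheses, and then combine this with a bound for lists of size two.
In Class A, the first step uses a linear minorant of a geometric mean on the cone generated by the vectors $v_S$.

\begin{lemma}\label{lem:three}
Let $N(v):=v_1^uv_2^uv_3^{1-2u}$.
Every admissible channel, restricted to any three inputs labeled $1,2,3$, satisfies
\begin{equation}
\sum_yN(Q_{y,*})\ge\mu(u).
\end{equation}
\end{lemma}

\begin{IEEEproof}
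In Classes B and C the sum equals either $1$ or $\mu(u)$.
In Class A, write $\mu=\mu(u)$ and define
\begin{equation}
\ell(v):=\frac{(\xi-\mu)(v_1+v_2)+(\lambda/\xi^2-\mu)v_3}{\lambda-1}.
\end{equation}
By \eqref{eq:cross}, $\ell(1,1,1)=\mu$.
Up to exchanging the labels $1$ and $2$, the values on the vectors $v_S$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccc}
$S$ & $\emptyset$ & $\{1\}$ & $\{3\}$ & $\{1,3\}$ & $\{1,2\}$ & $\{1,2,3\}$\\ \hline
$N(v_S)$ & $1$ & $\xi$ & $\lambda/\xi^2$ & $\lambda/\xi$ & $\xi^2$ & $\lambda$\\
$\ell(v_S)$ & $\mu$ & $\xi$ & $\lambda/\xi^2$ & $\xi+\lambda/\xi^2-\mu$ & $2\xi-\mu$ & $\lambda\mu$
\end{tabular}
\end{center}
For $S=\{1,3\}$, both entries equal $\xi+1-1/\xi$.
For $S=\{1,2\}$, their difference is $(\xi-1)^2-(1-1/\xi)^2\ge0$.
Thus $N(v_S)\ge\ell(v_S)$ for every $S$.
The function $N$ is concave and homogeneous of degree one, so Lemma~\ref{lem:ext} gives $N(Q_{y,*})\ge\ell(Q_{y,*})$ for every row.
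Summing over $y$ completes the proof.
\end{IEEEproof}

For the BSC, the exponent in the following proposition is due to Berlekamp \cite{Ber}.

\begin{proposition}\label{prop:zero}
For every protocol of length $n\ge0$ and any three hypotheses, labeled $1,2,3$,
\begin{equation}
\sum_{|h|=n}\med\{L_1(h),L_2(h),L_3(h)\}\ge\exp\bigl(-nE_*-\epsilon(\sqrt n+2)\bigr),
\end{equation}
where $\med$ denotes the median.
\end{proposition}

\begin{IEEEproof}
Write $\mu=\mu(u)$.
Let $Z,Z_1,Z_2,\dots$ be independent with distribution $W_0^uW_1^{1-u}/\mu$, and let $\Lambda:=\log(W_0/W_1)$.
Then $|\Lambda|\le\epsilon$, and $d:=-\mathbb{E}\Lambda(Z)=-\mu'(u)/\mu(u)$ lies in $[0,\epsilon]$ because $u\le1/2$.

At a history $h$, let $A\ge B$ be the two largest of the three likelihoods, and let $G(h):=\log(A/B)$.
One report shifts all log-likelihoods by amounts that lie in an interval of length $\epsilon$, so it changes $G$ by at most $\epsilon$.
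Stop at the first history $h$ for which $G(h)\ge\tau d$, where $\tau:=n-|h|$.
This happens by time $n$, since $G\ge0$.
As $G=0$ at the empty history, every stopping history satisfies
\begin{equation}\label{eq:over}
0\le G(h)-\tau d\le\epsilon+d\le2\epsilon.
\end{equation}

Fix a stopping history $h$, and let $M(h)$ be the sum of the medians over its continuations to length $n$.
The median of three numbers is at least the minimum of any two of them.
Under the two hypotheses that lead at $h$, the remaining $\tau$ reports are a post-processing of $\tau$ independent outputs of $W$, because each report can be simulated in turn from one such output.
Post-processing cannot decrease a sum of pointwise minima.
Using $\min\{x,x'\}\ge x^u(x')^{1-u}e^{-|\log(x/x')|}$, we obtain
\begin{align}
M(h)&\ge\sum_{z^\tau}\min\bigl\{A\,W_0^{\otimes\tau}(z^\tau),\,B\,W_1^{\otimes\tau}(z^\tau)\bigr\}\\
&\ge A^uB^{1-u}\mu^\tau\ \mathbb{E}\exp\Bigl(-\Bigl|G(h)+\sum_{i=1}^\tau\Lambda(Z_i)\Bigr|\Bigr)\\
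&\ge A^uB^{1-u}\mu^\tau\,e^{-2\epsilon-\epsilon\sqrt n}.\label{eq:pair}
\end{align}
The last step uses Jensen's inequality, \eqref{eq:over}, and $\operatorname{Var}\Lambda(Z)\le\epsilon^2$.

Since $u\ge1/3$, each exponent in $N$ is at most $u$, and hence $A^uB^{1-u}\ge N(L(h))$.
At every history of length less than $n$, Lemma~\ref{lem:three} gives $\sum_yN(L(hy))\ge\mu N(L(h))$.
By induction on the tree of histories, $\sum_hN(L(h))\,\mu^{-|h|}\ge1$, where the sum is over the stopping histories.
Summing \eqref{eq:pair} over these histories proves the proposition.
\end{IEEEproof}

For a given protocol, the probability that $\theta$ is not among the two most likely hypotheses after $i$ reports is
\begin{equation}
P_{\mathrm{list}}(i):=\frac1m\sum_{|h|=i}\ \sum_{r\ge3}L_{(r)}(h).
\end{equation}

\begin{lemma}\label{lem:list}
Consider a protocol that, in Class A, uses only subset channels.
If $i\ge1$, $R'>0$, and $\log(m/8)\ge iR'+4\epsilon\sqrt i$, then
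\begin{equation}
P_{\mathrm{list}}(i)\ge\tfrac12\exp\bigl(-iE_{\mathrm{sp}}(R')-4\epsilon\sqrt i\bigr).
\end{equation}
\end{lemma}

The proof, given in the Appendix, is the usual change of measure.
It works for an adaptively chosen subset channel because the same random set defines a channel at every privacy level.

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix a protocol, using only subset channels in Class A, and let $P_{\mathrm e}$ be its error probability.
We follow the splitting argument of \cite{SGB}.
Let $0\le i\le n$.
At each history $h$ of length $i$, group the hypotheses of ranks $3r-2$, $3r-1$, and $3r$ into a triple, for $1\le r\le m/3$.
At time $n$, the sum of all likelihoods but the largest is at least the sum of the medians of these triples.
Apply Proposition~\ref{prop:zero} to the continuation from $h$, once for each triple.
The three likelihoods in the $r$-th triple start from values at least $L_{(3r)}(h)$, and $\sum_rL_{(3r)}\ge\frac13\sum_{r\ge3}L_{(r)}$.
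Therefore
\begin{equation}\label{eq:split}
P_{\mathrm e}\ge\tfrac13\,P_{\mathrm{list}}(i)\exp\bigl(-(n-i)E_*-\epsilon(\sqrt n+2)\bigr).
\end{equation}

Let $T:=\log(m/8)-4\epsilon\sqrt n$, so that $0\le nR-T\le C\sqrt n$.
If $T\ge nR_*$, take $i=n$ and $R'=T/n$ in Lemma~\ref{lem:list}.
By \eqref{eq:E}, $E$ is $\rho_*$-Lipschitz, and so $nE_{\mathrm{sp}}(R')=nE(R')\le nE(R)+C\sqrt n$.
The claim follows from \eqref{eq:split}.

If $T<nR_*$, take $i=\max\{0,\lfloor T/R_*\rfloor\}$.
Use Lemma~\ref{lem:list} with $R'=R_*$ when $i\ge1$, and use $P_{\mathrm{list}}(0)\ge1/3$ when $i=0$.
Since $E_{\mathrm{sp}}(R_*)=E_*-\rho_*R_*$ and $iR_*\ge T-R_*$, inequality \eqref{eq:split} gives
\begin{equation}
-\log P_{\mathrm e}\le nE_*-\rho_*\,iR_*+C\sqrt n\le n(E_*-\rho_*R)+C\sqrt n\le nE(R)+C\sqrt n.
\end{equation}
\end{IEEEproof}

\section{Applications}\label{sec:app}

\subsection{Privacy-Preserving Hypothesis Testing}
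For two hypotheses, repeated binary RR is optimal \cite{KOVcomp}, and the error exponent is $-\log\mu(1/2)=\log\cosh(\epsilon/2)$.
Theorem~\ref{thm:main} and \eqref{eq:cross} show that the exponent drops when a third hypothesis is added, and does not drop again until $m$ is exponentially large.

\begin{corollary}\label{cor:fixed}
Let $m_n\ge3$ and $\log m_n=o(n)$.
For adaptively chosen $\epsilon$-LDP channels,
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\PUT(n,m_n)=\log\frac{\xi^2}{2\xi-1},\qquad \xi=\frac{\sqrt{4e^\epsilon+5}-1}{2}.
\end{equation}
\end{corollary}

Because $1/3<u<1/2$, this value lies strictly between the exponent $-\log\mu(1/3)$ of adaptive binary RR and the exponent for two hypotheses, for every $\epsilon>0$.

\begin{remark}
Suppose instead that all reports use one SS mechanism with subsets of size $k$, and that $m$ is fixed.
The exponent is then the Chernoff information between two columns, which by symmetry is
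\begin{equation}
-\log\Bigl(1-\frac{k(m-k)(\sqrt\lambda-1)^2}{(m-1)(m+tk)}\Bigr).
\end{equation}
Its maximum over $k$ tends to $E_0(1)=2\log\cosh(\epsilon/4)$ as $m\to\infty$.
For small $\epsilon$, this limit is about $\epsilon^2/16$, whereas the optimal exponent is about $\epsilon^2/9$.
For $e^\epsilon=5$, the exponents are $0.158$ for SS with large $m$, $0.258$ for adaptive binary RR, and $\log(4/3)\approx0.288$ for the optimal protocol.
\end{remark}

\subsection{Block Coding with Noiseless Feedback}
A block code of length $n$ with feedback chooses each channel input as a function of the message and the previous outputs.
This is exactly a protocol in Class B or Class C.
Moreover, every finite channel with positive entries is $\epsilon$-LDP for some $\epsilon$.

\begin{corollary}\label{cor:feedback}
For $q$-ary RR, and for every finite binary-input symmetric channel with positive entries and positive capacity, the fixed-length reliability function with noiseless feedback is \eqref{eq:E} at every rate $R>0$.
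In particular, for the BSC with crossover probability $p\in(0,1/2)$ and $\bar p=1-p$, it is
\begin{equation}
E(R)=\max_{0\le\rho\le\rho_*}\{E_0(\rho)-\rho R\},\qquad
E_0(\rho)=\rho\log2-(1+\rho)\log\Bigl(p^{\frac1{1+\rho}}+\bar p^{\frac1{1+\rho}}\Bigr),
\end{equation}
where $\rho_*$ is the solution of
\begin{equation}
E_0(\rho_*)=-\log\bigl(p^{1/3}\bar p^{2/3}+p^{2/3}\bar p^{1/3}\bigr).
\end{equation}
\end{corollary}

This is Gallager's random coding exponent \cite{Gal} with the constraint $\rho\le1$ replaced by $\rho\le\rho_*$.
For example, as $p\to1/2$, with $\epsilon=\log(\bar p/p)$, we have $E_0(\rho)\sim\frac{\epsilon^2}{8}\cdot\frac{\rho}{1+\rho}$ and $E_*\sim\epsilon^2/9$.
Hence $\rho_*\to8$, and in this limit the sphere-packing bound is attained precisely at rates of at least $1/81$ of the capacity.

\section{Conclusion and Future Directions}\label{sec:conc}
We determined the exact error exponent for identifying a value from adaptively chosen LDP reports, at every rate and privacy level.
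The same functional shows that the straight-line bound is the reliability function of the BSC and of other symmetric channels with feedback.
The following questions are not settled here.
\begin{itemize}
\item \textit{Smoothed Point Masses}: When the smoothing parameter of \cite{NPL} is $\gamma<1$, two hypotheses need no longer have a single dominating channel. Proposition~\ref{prop:zero} relies on the existence of one.
\item \textit{Full Interaction}: Each data provider in our model reports once. We do not know the exponent when a provider may be revisited under a total privacy constraint.
\item \textit{Asymmetric Channels}: Lemma~\ref{lem:two} does not use symmetry. It remains to find the asymmetric channels for which it leads to a tight bound.
\end{itemize}

\appendix

\subsection{Proof of Lemma~\ref{lem:E0}}
If $\psi$ is convex, then so is its perspective $\rho\mapsto(1+\rho)\psi(1/(1+\rho))$.
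Taking $\psi(\beta)=\log(1-k+k\lambda^\beta)$ shows that $E_0(\cdot,k)$ is concave, which covers Class C.
In the same way, each summand in the definition for Class B is log-convex in $\rho$.
Their sum is then log-convex, which covers Class B.

For Class A, let $\rho>0$ and $t_\beta:=\lambda^\beta-1$.
The derivative of $E_0(\rho,k)$ in $k$ has the sign of $\beta/t_\beta-1/t-(1-\beta)k$.
It changes from positive to negative at
\begin{equation}
\kappa=\frac{\beta/t_\beta-1/t}{1-\beta}.
\end{equation}
We have $\kappa>0$ because $t_\beta<\beta t$.
With $c:=\epsilon/2$, the inequality $\kappa\le1/2$ is equivalent to $\beta\coth(\beta c)\le\coth c$, which holds because $z\coth z$ is increasing.
Let $\zeta:=t_\beta/t$.
Then $1+\kappa t_\beta=\frac{1-\zeta}{1-\beta}$ and $1+\kappa t=\frac{\beta(1-\zeta)}{\zeta(1-\beta)}$, so
\begin{equation}
\beta E_0(\rho)=\beta\log\frac\beta\zeta+(1-\beta)\log\frac{1-\beta}{1-\zeta}.
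\end{equation}
Substituting $\zeta=e^{-(1-\beta)c}\frac{\sinh(\beta c)}{\sinh c}$ and $1-\zeta=e^{\beta c}\frac{\sinh((1-\beta)c)}{\sinh c}$ gives
\begin{equation}\label{eq:psi}
\beta E_0(\rho)=\sigma(c)-\beta\,\sigma(\beta c)-(1-\beta)\,\sigma((1-\beta)c),
\end{equation}
which is \eqref{eq:closed}.
On $[0,\infty)$ the function $\sigma$ is nonnegative and increasing, and it is convex since $\sigma''(z)=z^{-2}-\sinh^{-2}z>0$.
Hence $z\sigma(z)$ is convex, the right side of \eqref{eq:psi} is concave in $\beta$, and its perspective $E_0$ is concave.

In every class, the explicit formulas show that $E_0$ is differentiable and that $E_0(0)=0<E_*$.
In Classes A and B, $\lim_{\rho\to\infty}E_0(\rho)\ge-\log\mu(1/2)>E_*$, where in Class A we compare with $k=1/2$.
In Class C the limit is $\log\frac{\lambda+q-1}{q\lambda^{1/q}}$.
This exceeds $E_*$, because $q\lambda^{1/q}<2\sqrt\lambda+q-2$ by the inequality of arithmetic and geometric means.
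A concave function with these properties takes the value $E_*$ exactly once, and has a positive derivative there. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:list}}
Let $Q$ be a channel used by the protocol.
For each $\rho\ge0$, we define an output distribution $\pi$ and a channel $V$.
In Classes A and C, $Q$ is a subset channel \eqref{eq:subset}.
We keep its distribution $\pi$ and set
\begin{equation}
V_{y,j}:=\frac{\pi_y\,(v_{S_y})_j^\beta}{1+k(\lambda^\beta-1)}.
\end{equation}
In Class B, with $\bar W(y):=\frac12W_0(y)^\beta+\frac12W_1(y)^\beta$, we set
\begin{equation}
\pi_y:=e^{E_0(\rho)}\,\bar W(y)^{1+\rho},\qquad V_{y,j}:=\frac{\pi_y\,Q_{y,j}^\beta}{\bar W(y)}.
\end{equation}
In both cases $V$ is column-stochastic and $I(\rho):=D(V_{*,j}\|\pi)$ does not depend on $j$.
This follows from the equal marginals in the first case and from the symmetry of $W$ in the second.
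Direct substitution shows that for all $y$ and $j$,
\begin{equation}\label{eq:tilt}
\Bigl|\log\frac{V_{y,j}}{\pi_y}\Bigr|\le\beta\epsilon,\qquad
\log\frac{V_{y,j}}{Q_{y,j}}+\rho\log\frac{V_{y,j}}{\pi_y}=e_\rho,
\end{equation}
where $e_\rho=E_0(\rho,k)$ in the first case and $e_\rho=E_0(\rho)$ in the second.
Thus $e_\rho\le E_0(\rho)$.

If $I(0)\le R'$, choose $\rho=0$, for which $V=Q$.
Otherwise choose $\rho$ with $I(\rho)=R'$, which is possible because $I$ is continuous and tends to zero.
By \eqref{eq:tilt}, either choice gives
\begin{equation}\label{eq:means}
D(V_{*,j}\|\pi)\le R',\qquad D(V_{*,j}\|Q_{*,j})\le E_{\mathrm{sp}}(R')\qquad\text{for all }j.
\end{equation}

Make this choice at every history.
Let $P$ be the joint law of $\theta$ and the first $i$ reports.
Let $\tilde P$ and $P_0$ be the laws obtained by replacing each $Q$ with its $V$ and its $\pi$, respectively.
Under $\tilde P$, each of $\log(d\tilde P/dP_0)$ and $\log(d\tilde P/dP)$ is a sum of $i$ increments.
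Their conditional means are bounded by \eqref{eq:means}.
Their conditional variances are at most $\epsilon^2$ by \eqref{eq:tilt}, since $\beta\le1$ and $\rho\beta\le1$.
By Chebyshev's inequality for the martingale parts, the event
\begin{equation}
\mathcal{G}:=\Bigl\{\log\frac{d\tilde P}{dP_0}\le iR'+4\epsilon\sqrt i,\quad\log\frac{d\tilde P}{dP}\le iE_{\mathrm{sp}}(R')+4\epsilon\sqrt i\Bigr\}
\end{equation}
satisfies $\tilde P(\mathcal{G})\ge7/8$.

Let $\mathcal{E}$ be the event that $\theta$ is not among the two hypotheses with the largest $L_j(h)$, with ties broken in a fixed way.
Under $P_0$ the reports are independent of $\theta$, so $P_0(\mathcal{E}^c)=2/m$.
The assumption on $m$ then gives $\tilde P(\mathcal{G}\cap\mathcal{E}^c)\le1/4$.
Hence $\tilde P(\mathcal{G}\cap\mathcal{E})\ge1/2$, and
\begin{equation}
P_{\mathrm{list}}(i)=P(\mathcal{E})\ge\tfrac12\exp\bigl(-iE_{\mathrm{sp}}(R')-4\epsilon\sqrt i\bigr).
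\end{equation}
This completes the proof. \hfill$\blacksquare$

\end{document}
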